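# SHARP MOMENT AND GAIN CONDITIONS FOR THE RECURSIVE ESTIMATION OF DISTRIBUTIONAL FIX-POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Embrechts and Walk estimated the solution of the random equation $S\stackrel d=\Psi\circ S$ by stochastic approximation, for nondecreasing random maps of the line whose Lipschitz constant $L$ satisfies $EL<1$. Their procedure is studied here on a complete separable metric space, with gains $\alpha_n$ such that $\sum\alpha_n=\infty$. For independent copies of $\Psi$, a.s. weak convergence is proved if the backward iterations converge a.s. to a limit not depending on the starting point and $\sum e^{-c/\alpha_n}<\infty$ for all $c>0$. For stationary ergodic copies of a Lipschitz map and asymptotically monotone gains of order $O(1/n)$, it is proved if $E\log L<0$ and $E\,Y\log\log\log(Y+16)<\infty$, where $Y=\log\max\{1,L,d(\Psi(x_0),x_0)\}$. The triple logarithm cannot be replaced by a function of smaller order. Among nonincreasing gains neither gain condition can be weakened. The results are applied to perpetuities and to the GI/G/1 queue.

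RANDOM EQUATION; ITERATED RANDOM FUNCTIONS; STOCHASTIC APPROXIMATION; WEIGHTED U-STATISTIC; MAXIMAL INEQUALITY; PERPETUITY; STATIONARY WAITING TIME

2020 MATHEMATICS SUBJECT CLASSIFICATION: PRIMARY 62L20; SECONDARY 60H25; 37A30; 60K25

## 1. Introduction

Let $\Psi$ be a random map of a space into itself. A distributional fix-point of $\Psi$ is the law of a random element $S$, independent of $\Psi$, with

$$S\stackrel d=\Psi\circ S.\tag{1}$$

Perpetuities and stationary waiting times are standard examples (see Goldie (1991)). Given observed copies $\Psi_1,\Psi_2,\dots$ of $\Psi$, Embrechts and Walk (2000) proposed a recursive estimate which, written for probability measures, is

$$\mu_{n+1}=(1-\alpha_n)\mu_n+\alpha_n\,\mu_n\circ\Psi_n^{-1}.\tag{2}$$

Their Theorem 2 asserts a.s. $L_1$-convergence of the distribution functions for nondecreasing Lipschitz maps of $\mathbb R$ with $E|\Psi(0)|<\infty$ and $EL<1$. It covers ergodic observations with gains close to $\rho/n$ and, under second moments, independent observations with $\sum\alpha_n^2<\infty$.

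The assumption $EL<1$ is much stronger than what (1) requires. In a queue with service time $B$ and interarrival time $A$ it reads $Ee^{B-A}<1$, which excludes every heavy-tailed service time. For continuous maps a unique fix-point exists as soon as the backward iterations converge to a limit not depending on the starting point (Letac (1986)). Logarithmic moments suffice for this (Elton (1990); see also Diaconis and Freedman (1999)).

Recursion (2) has reappeared in distributional reinforcement learning, for finite systems of equations with maps $x\mapsto r+\gamma x$ and fixed $\gamma<1$. Rowland et al. (2018) proved a.s. convergence of a projected version with square summable gains. For bounded $r$, Peng, Zhang and Zhang (2024) obtained error bounds and Peng and Zhang (2026) Gaussian limits. Gerstenberg, Neininger and Spiegel (2022) allow logarithmic moments, but iterate the exact operator. For non-recursive estimates see Aebi, Embrechts and Mikosch (1994) and Pitts (1994). We know of no consistency theorem for (2) under Letac's condition or under $E\log L<0$.

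In the present paper it is shown that, for independent observations and suitable gains, Letac's condition alone gives a.s. weak convergence (Theorem 2a). No contraction, monotonicity or moment is needed. For ergodic observations of Lipschitz maps the usual logarithmic moments are not enough: they must be strengthened by a triple logarithmic factor, and this factor is sharp (Theorems 2b and 3). Convergence in the minimal $L_p$-metrics, including the theorem of Embrechts and Walk, follows under moment assumptions (Corollary 1). The gain conditions are best possible among nonincreasing sequences (Theorem 4). Rates of convergence are not considered.

## 2. Results on convergence

Throughout, $\alpha_n\in[0,1]$, $t_0:=0$ and $t_n:=\alpha_1+\dots+\alpha_n\to\infty$. In the independence case we assume

$$\sum_n e^{-c/\alpha_n}<\infty\quad\text{for all }c>0\qquad(e^{-c/0}:=0).\tag{3}$$

This condition is known from summability theory (Hill (1951)) and from finite-dimensional stochastic approximation (see Benaïm (1999)). It holds if $\alpha_n\log n\to0$ or if $\sum\alpha_n^q<\infty$ for some $q$. In the ergodic case we assume

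$$\alpha_n/\alpha_n'\to1\quad\text{for some nonincreasing positive }(\alpha'_n)\text{ with }\sup_n n\alpha_n'<\infty.\tag{4}$$

This holds if $n\alpha_n\to\rho\in(0,\infty)$. Either condition implies $\alpha_n\to0$.

On an auxiliary probability space with measure $Q$, let $\varepsilon_1,\varepsilon_2,\dots$ be independent 0-1 variables with $Q[\varepsilon_k=1]=\alpha_k$. Call $k$ *selected* if $\varepsilon_k=1$. Let $w_n(A)$ be the probability that $A$ is the set of selected indices in $\{1,\dots,n\}$. Put $\Lambda(y):=\log\log\log(y+16)$ for $y\ge0$.

We begin with two limit theorems in which no random maps occur. The first is a strong law for weighted $U$-statistics of unbounded order.

**Theorem 1.** a) *Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$ on a measurable space $\Xi$, and let $h:\Xi^{\mathbb N}\to[0,1]$ be measurable. For $A=\{k_1>\dots>k_r\}$, $r\ge0$, put*

$$h_A:=\int h(\xi_{k_1},\dots,\xi_{k_r},y)\,\nu^{\mathbb N}(dy).$$

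*Under* (3),

$$U_n(h):=\sum_{A\subset\{1,\dots,n\}}w_n(A)h_A\longrightarrow\int h\,d\nu^{\mathbb N}\quad\text{a.s.}$$

b) *Let $(Y_k)$ be a stationary nonnegative sequence with $EY_1\Lambda(Y_1)<\infty$. Under* (4),

$$H_K:=\sup_n\sum_{k=1}^n\alpha_k\min\Big\{1,\frac{Y_k}{K+t_n-t_k}\Big\}^2\longrightarrow0\quad\text{a.s.}\quad(K\to\infty).$$

Now let $(\mathbb X,d)$ be a complete separable metric space, and let $(x,y)\mapsto\psi_y(x)$ be a measurable map from $\mathbb X\times\Xi$ to $\mathbb X$. Put $\Psi:=\psi_\xi$ and $\Psi_n:=\psi_{\xi_n}$, where $\xi,\xi_1,\xi_2,\dots$ have law $\nu$. Independence and ergodicity refer to $(\xi_n)$. For continuous maps of $\mathbb R$ one may take for $\xi_n$ the path of $\Psi_n$ itself.

On $(\Xi^{\mathbb N},\nu^{\mathbb N})$ define the backward iterations $S_m(x):=\psi_{y_1}\circ\dots\circ\psi_{y_m}(x)$. Letac's condition is the existence of a random element $S$ with

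$$S_m(x)\longrightarrow S\quad\text{a.s. for each }x\in\mathbb X.\tag{5}$$

Let $\mu$ be the law of $S$. It is the only possible solution of (1), and it is a solution if $\Psi$ has continuous paths (Letac (1986)).

For Lipschitz paths let $L$ be the minimal Lipschitz constant, fix $x_0\in\mathbb X$, and put

$$D:=d(\Psi(x_0),x_0),\qquad Y:=\log\max\{1,L,D\}.$$

The variables $L_n,D_n,Y_n$ are formed in the same way from $\Psi_n$. We write $\mu f$ for $\int f\,d\mu$. On the line, $R_n$ and $F_S$ denote the distribution functions of $\mu_n$ and $\mu$.

**Theorem 2.** *Let $\mu_1$ be any probability measure on $\mathbb X$, and define $(\mu_n)$ by* (2).

a) *Let $(\Psi_n)$ be independent, and assume* (3) *and* (5). *Then*

$$\mu_n\longrightarrow\mu\quad\text{weakly, a.s.}\tag{6}$$

*If for each $x$ one even has a.s. $S_m(x)=S$ for all large $m$, then $\mu_nf\to\mu f$ a.s. for each bounded measurable $f$.*

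b) *Let $(\Psi_n)$ be stationary and ergodic with Lipschitz paths. Assume* (4) *and*

$$EY\Lambda(Y)<\infty,\qquad -\infty\le E\log L<0.\tag{7}$$

*Then* (5) *and* (6) *hold.*

Let $d_p$ denote the minimal $L_p$-metric (Wasserstein metric). On the line, $d_1(\mu_n,\mu)=\int|R_n-F_S|\,dt$.

**Corollary 1.** *Let $p\ge1$, let $\Psi$ have Lipschitz paths with $EL^p<1$ and $ED^p<\infty$, and let $\int d(x,x_0)^p\mu_1(dx)<\infty$. Then $d_p(\mu_n,\mu)\to0$ a.s. in each of the following cases:*

(i) *$(\Psi_n)$ is stationary and ergodic, and* (4) *holds;*

(ii) *$(\Psi_n)$ is independent, and $\sum\alpha_n^q<\infty$, $E(L+D)^{pq}<\infty$ for some $q\in(1,2]$;*

(iii) *$(\Psi_n)$ is independent, $L$ and $D$ are bounded, and* (3) *holds.*

For (5) it suffices that $EY<\infty$ and $E\log L<0$. Nevertheless the factor $\Lambda$ in (7) cannot be reduced.

**Theorem 3.** *Let $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing with $\ell(y)=o(\Lambda(y))$ as $y\to\infty$. There is a stationary ergodic nonnegative sequence $(B_n)$ with $EB_1\ell(B_1)\le1/2$ and the following property. For each of the two choices*

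$$\Psi_n(x)=e^{-1}(e^{B_n}+x),\qquad\Psi_n(x)=\max\{1,e^{B_n-1}x\}\qquad(x\in\mathbb R),\tag{8}$$

*each $\mu_1$ concentrated on $[1,\infty)$, and each gain sequence with $n\alpha_n\to\rho\in(0,\infty)$, almost surely*

$$\liminf_n R_n(t)=0\quad\text{for all }t\in\mathbb R.$$

**Remarks.** a) With $x_0=0$, both maps in (8) have $E\log L<0$ and $EY\ell(Y)<\infty$. The first has constant $L$ and the second has constant $D$. Thus (7) is sharp in $L$ and in $D$ separately. Related phenomena near $L_1$ occur in the ergodic counting problem (Assani, Buczolich and Mauldin (2005), Demeter and Quas (2004)).

b) Cases (i) and (ii) of Corollary 1, with $p=1$ and $q=2$, contain Theorem 2 of Embrechts and Walk (2000). Their proof uses convergence of the averages of the operators $v\mapsto v\circ\Psi_k^{-1}$ in the operator norm of $L_1(\mathbb R)$. This step can fail. For $\Psi(t)=(t+V)/2$ with uniform $V$, every such average has distance 1 from the mean operator, because empirical laws are singular to the uniform law. The proof below avoids this step and confirms their statement.

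*First application.* Let $\Psi(t)=M(V+t)$, where the discount factor $M$ and the payment $V$ may be dependent and of either sign. Condition (5) says that, for independent copies, $M_1\cdots M_m\to0$ and the perpetuity $S=\sum_iM_1\cdots M_iV_i$ converges a.s. Goldie and Maller (2000) give an exact criterion; $E\log|M|<0$ together with $E\log^+|V|<\infty$ is sufficient. For independent observations, (3) and (5) imply (6). If $S$ is not constant, they imply

$$\sup_t|R_n(t)-F_S(t)|\longrightarrow0\quad\text{a.s.}\tag{9}$$

Indeed, if $P[M=0]=0$, a nonconstant perpetuity has a continuous law (Alsmeyer, Iksanov and Rösler (2009), Theorem 1.3), so (6) gives (9). If $P[M=0]>0$, the last part of Theorem 2a applies to all open and closed half-lines, and the usual Glivenko–Cantelli argument gives (9).

*Second application.* Let $A,B\ge0$ be integrable with $EB<EA$. The stationary waiting and queueing times of the GI/G/1 queue solve (1) on $[0,\infty)$ with

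$$\Psi(w)=(w+B-A)_+\quad\text{and}\quad\Psi(w)=B+(w-A)_+,$$

respectively. With $Z_m:=\sum_{i\le m}(B_i-A_i)$, the backward iterations are

$$\max\{Z_0,\dots,Z_{m-1},Z_m+w\}\quad\text{and}\quad\max\{Z_0+B_1,\dots,Z_{m-1}+B_m,Z_m+w\}.$$

By the strong law they are eventually constant and free of $w$. Hence, for independent observations and under (3), stability alone gives (9) for both distributions.

For ergodic observations one passes to $e^w$, as in Goldie (1991), which gives $L=e^{B-A}$ and $Y\le B$. Under (4), Theorem 2b yields (6) if $EB\Lambda(B)<\infty$. The limit is again the solution of (1), that is, the law for the queue with independent input. The second example in (8), where $A=1$, shows that this moment is sharp.

## 3. Proof of Theorem 1

*Proof of part* a). Indices with $\alpha_k=0$ can be deleted, so let all $\alpha_k>0$. Write $U_n=U_n(h)$, $\bar h=\int h\,d\nu^{\mathbb N}=EU_n$ and $v_n=\sum_{k\le n}\alpha_k(1-\alpha_k)$. Then $v_n\to\infty$. Splitting the sets $A$ according to whether they contain $n$ shows that

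$$|U_n-U_{n-1}|\le\alpha_n.\tag{10}$$

We first bound the influence of one observation. On $\Xi^{\mathbb N}$ define, for $l\ge0$,

$$g_l(y):=\int h(z,y)\,\nu^l(dz),\qquad\Delta_l(y_1,y_2,\dots):=g_l(y_1,y_2,\dots)-g_{l+1}(y_2,y_3,\dots).$$

The subtracted term is the integral of the first over $y_1$. Therefore $\|\Delta_l\|^2=\|g_l\|^2-\|g_{l+1}\|^2$ in $L_2(\nu^{\mathbb N})$, and $\sum_l\|\Delta_l\|^2\le1$.

Consider the martingale differences

$$\delta_{k,n}:=E(U_n\mid\xi_1,\dots,\xi_k)-E(U_n\mid\xi_1,\dots,\xi_{k-1}),\qquad k\le n.$$

A set $A$ not containing $k$ contributes nothing. If $k\in A$ and $A$ has $l$ elements above $k$, it contributes $w_n(A)(\Delta_l)_{A\cap[1,k]}$. Thus

$$\delta_{k,n}=\alpha_k\sum_{l\ge0}p_{k,n}(l)\,\eta_{k,l},$$

where

$$p_{k,n}(l):=Q[\varepsilon_{k+1}+\dots+\varepsilon_n=l],\qquad\eta_{k,l}:=\sum_{A\subset\{1,\dots,k-1\}}w_{k-1}(A)(\Delta_l)_{A\cup\{k\}}.$$

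Jensen's inequality gives $E\eta_{k,l}^2\le\|\Delta_l\|^2$. Hence $\Gamma_k:=(\sum_l\eta_{k,l}^2)^{1/2}$ satisfies $E\Gamma_k^2\le1$. By Parseval's identity and $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$,

$$\sum_lp_{k,n}(l)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{j=k+1}^n\big(1-2\alpha_j(1-\alpha_j)(1-\cos u)\big)\,du\le(v_n-v_k)^{-1/2}.$$

The Cauchy–Schwarz inequality now yields

$$|\delta_{k,n}|\le\Gamma_k(v_n-v_k)^{-1/4}.\tag{11}$$

Fix $\epsilon\in(0,1)$ and put

$$b_k:=e^{\epsilon^2/\alpha_k},\qquad O_n:=\{k\le n;\ v_n-v_k>b_k\},\qquad\mathcal O_n:=\sigma(\xi_k;\ k\in O_n).$$

We treat the old observations, indexed by $O_n$, and the remaining ones separately.

The $\sigma$-fields $\mathcal O_n$ increase. By Doob's inequality $\Gamma_k^*:=\sup_nE(\Gamma_k\mid\mathcal O_n)$ has mean at most 2, so $\sum_k\Gamma_k^*b_k^{-1/4}<\infty$ a.s. by (3). The integral of $\delta_{k,n}$ over $\xi_k$ vanishes, so $E(\delta_{k,n}\mid\mathcal O_n)=0$ for $k\notin O_n$. From (11) and dominated convergence for series,

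$$|E(U_n\mid\mathcal O_n)-\bar h|\le\sum_{k\in O_n}\Gamma_k^*(v_n-v_k)^{-1/4}\longrightarrow0\quad\text{a.s.}\tag{12}$$

For the remaining observations we use the inequality of Finner (1992). If $F_A\ge0$ is a function of those members of a finite independent family whose indices lie in $A$, and if $q_A\ge0$ satisfy $\sum_{A\ni k}q_A\le1$ for every $k$, then

$$E\prod_AF_A^{q_A}\le\prod_A(EF_A)^{q_A}.$$

Its use for tail bounds is known; see Pelekis, Ramon and Wang (2017).

Let $a_n:=\max\{\alpha_k;\ k\le n,\ k\notin O_n\}$, and hold the old observations fixed. Since $\sum_{A\ni k}w_n(A)=\alpha_k$, we may take

$$q_A=w_n(A)/a_n,\qquad F_A=\exp\{\lambda a_n(h_A-E(h_A\mid\mathcal O_n))\},\qquad\lambda\in\mathbb R.$$

Hoeffding's lemma gives $E(F_A\mid\mathcal O_n)\le e^{\lambda^2a_n^2/8}$. Hence $E\exp\{\lambda(U_n-E(U_n\mid\mathcal O_n))\}\le e^{\lambda^2a_n/8}$, and

$$P[|U_n-E(U_n\mid\mathcal O_n)|>\epsilon]\le2e^{-2\epsilon^2/a_n}\le2\sum_{k\le n,\ k\notin O_n}b_k^{-2}.\tag{13}$$

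Let $n_j:=\min\{n;\ v_n\ge j\epsilon\}$, $j\ge1$. If $k\le n_j$ and $k\notin O_{n_j}$, then $v_k-1\le j\epsilon\le v_k+b_k$. For given $k$ this holds for at most $3b_k/\epsilon$ values of $j$. The sum of (13) over $n=n_j$ is therefore at most $6\epsilon^{-1}\sum_kb_k^{-1}<\infty$. The Borel–Cantelli lemma and (12) give $\limsup_j|U_{n_j}-\bar h|\le\epsilon$ a.s.

For large $j$ and $n_j\le n<n_{j+1}$, (10) gives $|U_n-U_{n_j}|\le2(v_n-v_{n_j})\le2\epsilon$. Since $\epsilon$ was arbitrary, part a) follows. □

Part b) rests on a maximal inequality. Put $r_i:=\lceil\log_2\log_2(i+4)\rceil$ for $i\ge0$, where $\log_2$ is the binary logarithm.

**Lemma 1.** *On a set of $2^T$ points with the uniform distribution, let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be a filtration in which $\mathcal F_0$ is trivial and every atom is halved at each step. Let $c_1,\dots,c_T\in[0,1]$ and $c(t,s):=c_t+\dots+c_s$. For nonnegative functions $f_0,f_1,\dots$ put $F:=\sum_ir_if_i$ and*

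$$Z:=\max_{1\le t\le T}\ \sum_{i\ge0}2^{-i}\sum_{t\le s\le T,\ c(t,s)\le2^i}c_sE(f_i\mid\mathcal F_s).$$

*Then $P[Z>\lambda]\le EF/\kappa+22\kappa/\lambda$ for all $\kappa,\lambda>0$.*

*Proof.* We first show that

$$EZ\le11\max F.\tag{14}$$

Let $\tau$ be a random index at which the maximum defining $Z$ is attained. It need not be a stopping time. Then $EZ=\sum_iEf_iA_i$, where

$$A_i:=2^{-i}\sum_{s=1}^Tc_s\,P[\tau\le s,\ c(\tau,s)\le2^i\mid\mathcal F_s].$$

It suffices to prove $E\sup_iA_i/r_i\le11$.

Put $p(u,s):=P[u<\tau\le s\mid\mathcal F_s]$, $a_s:=P[\tau=s\mid\mathcal F_{s-1}]$ and $a:=a_1+\dots+a_T$, so that $Ea=1$. For stopping times $0=\sigma_0\le\dots\le\sigma_T=T$ and $\theta>0$, the process

$$e^{-\theta(a_1+\dots+a_s)}\prod_l\big(1+\theta p(\sigma_{l-1}\wedge s,\sigma_l\wedge s)\big),\qquad s=0,\dots,T,$$

is a supermartingale starting at 1. Indeed, on the $\mathcal F_{s-1}$-event $[\sigma_{l-1}=u<s\le\sigma_l]$ only the $l$th factor of the product changes at time $s$, and

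$$E(1+\theta p(u,s)\mid\mathcal F_{s-1})=1+\theta p(u,s-1)+\theta a_s\le(1+\theta p(u,s-1))e^{\theta a_s}.$$

Take $\theta=2^r$ with $r\ge1$, and use $\log(1+x)\ge\frac12\min\{x,1\}$. This gives

$$E\exp\{2^{r-1}(\Sigma_r-2a)\}\le1,\qquad\Sigma_r:=\sum_l\min\{p(\sigma_{l-1},\sigma_l),2^{-r}\}.\tag{15}$$

We apply (15) twice. First let $\sigma_l$ be the least $s>\sigma_{l-1}$ with $p(\sigma_{l-1},s)\ge2^{-r}$, or $T$ if there is none. Let $N_r$ count the $l$ with $p(\sigma_{l-1},\sigma_l)\ge2^{-r}$. Then $2^{-r}N_r\le\Sigma_r$, and $E(\Sigma_r-2a)_+\le2^{1-r}$ by (15). Therefore

$$W:=\sup_{r\ge1}2^{-r}N_r\quad\text{satisfies}\quad EW\le4.$$

Every interval $(u,s]$ with $p(u,s)\ge2^{-r}$ contains one of the $N_r$ counted times. To see this, choose $l$ with $\sigma_{l-1}\le u<\sigma_l$ and note that $p(\sigma_{l-1},s)\ge p(u,s)$. Moreover, for $0\le x\le1$,

$$x\le\min\{x,2^{-r}\}+\sum_{j=1}^r2^{-j}1_{[x\ge2^{-j}]}.$$

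Hence every partition of $(0,T]$ into intervals $(u,s]$ satisfies

$$\sum p(u,s)\le\sum\min\{p(u,s),2^{-r}\}+rW.\tag{16}$$

Now fix $i$ and $o\in[0,2^i)$. Call $s$ a cut if $(c(1,s-1),c(1,s)]$ meets $o+2^i\mathbb Z$. The cuts define a deterministic partition of $(0,T]$. A given $s$ is a cut for the proportion $2^{-i}c_s$ of the values $o$. If $u<s$ are cuts, then $c(u,s)>2^i$, so $c(\tau,s)\le2^i$ forces $\tau>u$. Thus $A_i$ is at most the average over $o$ of the left-hand side of (16). With $r=r_i$ we obtain

$$A_i\le\bar\Sigma_i+r_iW,$$

where $\bar\Sigma_i$ is the average over $o$ of the sums $\Sigma_{r_i}$ belonging to these partitions.

By (15) and Jensen's inequality, $\zeta_i:=2^{r_i-1}(\bar\Sigma_i-2a)$ satisfies $Ee^{\zeta_i}\le1$. So $G:=\sum_i(i+4)^{-2}e^{\zeta_i}$ has $EG\le1$, and

$$\zeta_i\le\log G+2\log(i+4)\le G+2^{r_i+1}.$$

Consequently $\sup_iA_i/r_i\le2a+G+4+W$, and (14) follows.

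The rest is the usual Calderón–Zygmund stopping argument. We may assume $EF\le\kappa$. Let $\sigma$ be the first $s$ with $E(F\mid\mathcal F_s)>\kappa$, or $T$ if there is none. Since atoms are halved, $E(F\mid\mathcal F_\sigma)\le2\kappa$. Replacing every $f_i$ by $E(f_i\mid\mathcal F_\sigma)$ changes $Z$ only on $[\sigma<T]$, which has probability at most $EF/\kappa$. Apply (14) and Markov's inequality to the new functions. □

*Proof of part* b). Replacing $(\alpha_n)$ by a constant multiple of $(\alpha_n')$ changes $K+t_n-t_k$, $K\ge1$, by a bounded factor, and $\alpha_n/\alpha_n'$ is bounded. We may therefore assume that $(\alpha_n)$ is nonincreasing and $n\alpha_n\le1$. Put $e_j:=2^j\alpha_{2^j}\le1$ and let $K\ge2$.

For $k\le n$ with $2^j\le k<2^{j+1}$ and $2^m\le n<2^{m+1}$, monotonicity gives

$$\alpha_k\le e_j2^{-j},\qquad t_n-t_k\ge\tfrac12(e_j+\dots+e_m)-1.$$

If $i\ge0$ is minimal with $e_j+\dots+e_m\le2^i$, then this sum is at least $(2^i-1)/2$. Hence $K+t_n-t_k\ge(K+2^i)/4$. With $\varphi_i(y):=2^i\min\{1,y/(K+2^i)\}^2$ it follows that $H_K\le16\sup_mJ_m$, where

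$$J_m:=\sum_{i\ge0}2^{-i}\sum_{\substack{0\le j\le m\\ e_j+\dots+e_m\le2^i}}e_j\,2^{-j}\sum_{2^j\le k<2^{j+1}}\varphi_i(Y_k).$$

We transfer Lemma 1 by the standard device of two shifted dyadic systems. Fix $m_0$ and put $T:=m_0+4$. Regard $f_i(k):=\varphi_i(Y_k)$, $1\le k\le2^T$, as functions on $\mathbb Z/2^T\mathbb Z$. Let $\mathcal F_s$ be generated by the dyadic arcs of length $2^{T-s}$, and $\mathcal F'_s$ by their translates by $\lfloor2^T/3\rfloor$.

Initial points of arcs of length $2^{j+3}$ from different systems are more than $2^{j+3}/3-1$ apart. Thus $\{x,\dots,x+2^{j+1}-1\}$ lies in one such arc of at least one system. For $1\le x\le2^{T-1}$ and $j\le m_0$ this gives

$$2^{-j}\sum_{2^j\le k<2^{j+1}}\varphi_i(Y_{x+k})\le8\big(E(f_i\mid\mathcal F_{T-3-j})+E(f_i\mid\mathcal F'_{T-3-j})\big)(x).$$

Take $c_s:=e_{T-3-s}$ for $s\le T-3$ and $c_s:=0$ otherwise. Then $\max_{m\le m_0}J_m$, computed from $(Y_{x+k})_{k\ge1}$, is at most $8(Z+Z')(x)$, where $Z,Z'$ belong to the two filtrations. Apply Lemma 1, take expectations, use stationarity, and let $m_0\to\infty$. With $F_K:=\sum_ir_i\varphi_i$ the result is

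$$P[H_K>256\lambda]\le4\big(EF_K(Y_1)/\kappa+22\kappa/\lambda\big).$$

Splitting the next sum at $i=\lceil\log_2(1+y)\rceil$ gives, with an absolute constant $C$,

$$F_K(y)\le\sum_ir_i\min\{2^i,y^22^{-i}\}\le C(1+y)\Lambda(y).$$

By dominated convergence $EF_K(Y_1)\to0$. Letting $K\to\infty$ and then $\kappa\to0$ shows that $H_K\to0$ in probability. Since $H_K$ is nonincreasing in $K$, the convergence is almost sure. □

## 4. Proofs of Theorem 2 and Corollary 1

Fix the observations. On the auxiliary space let $X_0$ have law $\mu_1$ and be independent of $(\varepsilon_k)$. Put $X_k:=\Psi_k(X_{k-1})$ if $k$ is selected, and $X_k:=X_{k-1}$ otherwise. By (2) and induction,

$$\mu_{n+1}\text{ is the law of }X_n\text{ under }Q.\tag{17}$$

*Proof of Theorem* 2a. Let $f:\mathbb X\to[0,1]$ be measurable and such that $f(S_m(x))\to f(S)$ a.s. for each $x$. The function $\phi_m:=\int f(S_m(x))\mu_1(dx)$ on $\Xi^{\mathbb N}$ depends only on the first $m$ coordinates. By Fubini's theorem and dominated convergence, $\phi_m\to f(S)$ a.s. By (17),

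$$\mu_{n+1}f=\sum_{A=\{k_1>\dots>k_r\}}w_n(A)\,\phi_r(\xi_{k_1},\dots,\xi_{k_r}).$$

Let $h^K:=\sup_{m\ge K}\phi_m$. For $r\ge K$ one has $\phi_r(\xi_{k_1},\dots,\xi_{k_r})\le(h^K)_A$, so

$$\mu_{n+1}f\le U_n(h^K)+Q[\varepsilon_1+\dots+\varepsilon_n<K].$$

The last term tends to 0 because $t_n\to\infty$. Theorem 1a yields $\limsup\mu_nf\le\int h^Kd\nu^{\mathbb N}$ a.s., and this bound decreases to $\mu f$ as $K\to\infty$. The same argument for $1-f$ gives $\mu_nf\to\mu f$ a.s.

This proves the second assertion. For the first, let $f$ run through a countable convergence-determining class of continuous functions. □

**Lemma 2.** *Let $(V_k)$ be stationary, ergodic and integrable, and assume* (4). *Then a.s.*

$$\lim_{m\to\infty}\ \sup_{n>m}\ \frac{\big|\sum_{m<k\le n}\alpha_k(V_k-EV_1)\big|}{1+t_n-t_m}=0.\tag{18}$$

*Proof.* Given $\epsilon>0$, the $k$th partial sum of the centred sequence is eventually at most $\epsilon k$ in modulus. For large $m$, summation by parts gives

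$$\Big|\sum_{m<k\le n}\alpha'_k(V_k-EV_1)\Big|\le\epsilon\Big(2m\alpha'_{m+1}+\sum_{m<k\le n}\alpha_k'\Big).$$

This proves (18) for $(\alpha_k')$. Applied to $|V_k-EV_1|$, it shows that $\sum_{m<k\le n}\alpha_k'|V_k-EV_1|=O(1+t_n-t_m)$. Since $\alpha_k-\alpha_k'=o(\alpha'_k)$, (18) follows. □

*Proof of Theorem* 2b. For independent copies,

$$d(S_m(x_0),S_{m+1}(x_0))\le L_1\cdots L_mD_{m+1},\qquad d(S_m(x),S_m(x_0))\le L_1\cdots L_m\,d(x,x_0).$$

Both bounds decrease exponentially a.s., because $E\log L<0$ and $E\log^+D<\infty$. This is the familiar proof of (5).

For $T>0$ and large $n$ let $m=m(n,T):=\max\{k;\ t_n-t_k\ge T\}$. Define $X_{n,T}$ like $X_n$, but starting from $x_0$ at time $m$. We show that, for almost all observations, all bounded continuous $f$, all $T>0$ and all $\delta>0$,

$$E_Qf(X_{n,T})\longrightarrow e^{-T}\sum_{r\ge0}\frac{T^r}{r!}Ef(S_r(x_0))\qquad(n\to\infty),\tag{19}$$

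$$\lim_{T\to\infty}\limsup_nQ[d(X_n,X_{n,T})>\delta]=0.\tag{20}$$

By (5), the limit in (19) tends to $\mu f$ as $T\to\infty$. Thus (17), (19) and (20) give $\mu_nf\to\mu f$ for all bounded Lipschitz $f$, which is (6).

For (19) we use weak convergence of product measures, as Aaronson et al. (1996) do for ergodic $U$-statistics. Let $\mathbb H$ be the set of pairs $z=(l,\phi)$, where $\phi:\mathbb X\to\mathbb X$ is $l$-Lipschitz, and write $z(x):=\phi(x)$. Evaluation on a countable dense set embeds $\mathbb H$ in $[0,\infty)\times\mathbb X^{\mathbb N}$. This makes $\mathbb H$ a separable metric space on which $(z,x)\mapsto z(x)$ is jointly continuous.

Let $\tilde\nu$ be the law of $(L,\Psi)$. Apply Lemma 2 to a countable convergence-determining class on $\mathbb H$. Almost surely, for all $0\le a<b$,

$$\sum_{k:\ a\le t_n-t_k<b}\alpha_k\delta_{(L_k,\Psi_k)}\longrightarrow(b-a)\tilde\nu\quad\text{weakly}.$$

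Approximating Lipschitz test functions by step functions in the time variable, we obtain

$$\kappa_n:=\sum_{m<k\le n}\frac{\alpha_k}{1-\alpha_k}\,\delta_{(t_n-t_k,\,(L_k,\Psi_k))}\longrightarrow du\otimes\tilde\nu\quad\text{weakly on }[0,T]\times\mathbb H.$$

Now

$$E_Qf(X_{n,T})=\prod_{m<k\le n}(1-\alpha_k)\ \sum_{r\ge0}\int1_{[u_1<\dots<u_r]}\,f(z_1\circ\dots\circ z_r(x_0))\,d\kappa_n^{\otimes r}.$$

The product tends to $e^{-T}$. Each integrand is bounded and is continuous outside a null set of the limiting product measure. For large $n$ the $r$th integral is at most $\|f\|_\infty(T+1)^r/r!$ in modulus. This proves (19).

For (20), choose $c>0$ and $\gamma\in(0,1]$ such that $\lambda_k:=\max\{\log L_k,-c\}$ has mean at most $-4\gamma$. Then $Y_k':=Y_k+c$ dominates $|\lambda_k|$ and $\log^+D_k$. Form $H_K$ from $(Y'_k)$. By Theorem 1b and Lemma 2, for almost all observations $H_K\to0$ and there is a finite $C$ with

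$$\sum_{k<j\le n}\alpha_j\lambda_j\le C-3\gamma(t_n-t_k)\quad\text{for all }0\le k\le n.\tag{21}$$

Fix such observations, $K\ge c$ and $n$. Put $b_k:=K+t_n-t_k$ and $\lambda_k':=\min\{\lambda_k,b_k\}$, so that $|\lambda'_k|\le\min\{Y_k',b_k\}$. Consider the two conditions

$$Y_k'\le\gamma b_k\ \text{ for all selected }k\le n,\qquad\sum_{k<j\le n}(\varepsilon_j-\alpha_j)\lambda_j'\le\gamma b_k\ \text{ for }0\le k\le n.\tag{22}$$

The first fails with $Q$-probability at most $\sum_{k\le n}\alpha_k1_{[Y_k'>\gamma b_k]}\le\gamma^{-2}H_K$. For the second, take the independent summands in the order $j=n,n-1,\dots,1$, along which $b_j$ is nondecreasing. The Hájek–Rényi inequality bounds the probability of failure by

$$\gamma^{-2}\sum_{j\le n}\alpha_j(\lambda_j'/b_j)^2\le\gamma^{-2}H_K.$$

If (22) holds, then $\lambda_j=\lambda_j'$ for selected $j$. Since always $\lambda'_j\le\lambda_j$, (21) gives

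$$\Pi_k:=\prod_{k<j\le n,\ j\text{ selected}}L_j\le e^{C+\gamma K-2\gamma(t_n-t_k)}.$$

Also $D_k\le e^{\gamma b_k}$ for selected $k$. Moving the starting time from 0 to $m$ one step at a time, we get

$$d(X_n,X_{n,T})\le\Pi_0\,d(X_0,x_0)+\sum_{k\le m}\varepsilon_kD_k\Pi_k\le e^{C+2\gamma K}\Big(e^{-\gamma t_n}d(X_0,x_0)+\sum_{k\le m}\varepsilon_ke^{-\gamma(t_n-t_k)}\Big).$$

The last sum has $Q$-mean at most $e^\gamma\int_T^\infty e^{-\gamma u}du$. Hence, letting first $n$ and then $T$ tend to infinity, the upper limit of $Q[d(X_n,X_{n,T})>\delta]$ is at most $2\gamma^{-2}H_K$. Letting $K\to\infty$ proves (20). □

*Proof of Corollary* 1. The assumptions imply (7) and hence (5). Theorem 2 gives (6) in all three cases. It remains to show that $d(\cdot,x_0)^p$ is uniformly integrable with respect to $(\mu_n)$, since together with weak convergence this implies $d_p$-convergence (Villani (2009), Theorem 6.9).

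Choose $\epsilon>0$ with $(1+\epsilon)EL^p<1$. With $a_n:=(1+\epsilon)L_n^p$ and a suitable constant multiple $b_n$ of $D_n^p$,

$$d(\Psi_n(x),x_0)^p\le a_nd(x,x_0)^p+b_n.$$

Let $(\tilde\mu_n)$ be given by (2) for the maps $v\mapsto a_nv+b_n$ on $[0,\infty)$, starting from the law of $d(X_0,x_0)^p$. By (17), $\tilde\mu_n$ stochastically dominates the law of $d(\cdot,x_0)^p$ under $\mu_n$. By Theorem 2 it converges weakly a.s. to the law of a perpetuity with mean $Eb_1/(1-Ea_1)$. Uniform integrability follows if the means $m_n$ of $\tilde\mu_n$ converge to this number. They satisfy

$$m_{n+1}=m_n-\alpha_n((1-a_n)m_n-b_n).$$

After a shift of the index we may assume all $\alpha_n<1$. Put $\beta_n:=\prod_{k\le n}(1-\alpha_k)^{-1}$ and $\gamma_n:=\alpha_n\beta_n=\beta_n-\beta_{n-1}$. By the scalar case of a theorem of Walk and Zsidó (1989), restated as Theorem 1b in Embrechts and Walk (2000), $m_n\to Eb_1/(1-Ea_1)$ provided

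$$\beta_n^{-1}\sum_{k\le n}\gamma_kV_k\longrightarrow EV_1\quad\text{for }V_k=a_k\text{ and }V_k=b_k.\tag{23}$$

In case (iii), (23) is Theorem 1a for functions of the first coordinate. In case (i), (18) holds by Lemma 2. In case (ii), (18) holds because $\sum\alpha_k^qE|V_k-EV_1|^q<\infty$, so that $\sum\alpha_k(V_k-EV_1)$ converges a.s.

To deduce (23) from (18), denote the sum in (18) by $\Sigma_{m,n}$ and write

$$\sum_{m<k\le n}\gamma_k(V_k-EV_1)=\beta_m\Sigma_{m,n}+\sum_{m<j\le n}\gamma_j\Sigma_{j-1,n}.$$

One has $1+t_n-t_{j-1}\le2+\log(\beta_n/\beta_j)$. For any $\delta>0$ and large $m$, the right-hand side is therefore at most $\delta\beta_n\int_0^1(2-\log x)\,dx=3\delta\beta_n$ in modulus. As $\beta_n\to\infty$, (23) follows. □

## 5. Proof of Theorem 3

Let $\omega=\sum_{j\ge0}\omega_j2^j$ be a 2-adic integer with independent fair digits. The map $\omega\mapsto\omega+1$ is measure preserving and ergodic. We construct $B_k=B(\omega+k)$ such that a.s., for every large $s\in\mathbb N$, there is an $n=n_s$ with

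$$\sum_{k\in I_s}\frac1k\ge\frac s{16},\qquad I_s:=\{k\le n;\ B_k\ge s(1+\log(n/k))\}.\tag{24}$$

Fix $s$, let $b\in\mathbb N$ be large, and put $R:=s2^b$ and $M:=4^R$. For a word $u\in\{0,1\}^M$, let $\langle u\rangle$ be the integer with binary expansion $u$, the first letter being the most significant. Put

$$y(u):=4^{M+\langle u\rangle}\le y^*:=4^{M+2^M}.$$

For a word $v$ of length $|v|<M$, let $g(v)$ be the largest $y(u)$ with $u$ beginning with $v0$. Define positions by

$$q(\emptyset):=(M+1)y^*,\qquad q(v0)=q(v1):=q(v)-g(v).$$

A word $u(\omega)$ of length $M$ is read from $\omega$ as follows: once $v$ has been read, the next letter is the digit at position $q(v)-g(v)$. These positions decrease strictly and are at least $y^*$. Hence $u(\omega)$ is uniform and independent of the digits below position $y^*$. Put

$$G_s(\omega):=\begin{cases}2s\,y(u(\omega))&\text{if }2^by(u(\omega))\text{ divides }\omega,\\0&\text{otherwise.}\end{cases}$$

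Given $u(\omega)$, the divisibility condition involves only digits below position $y^*$, so $EG_s=2s2^{-b}$. As $b\to\infty$ one has $\Lambda(2sy^*)\sim\log M=s2^b\log4$. Therefore

$$EG_s\ell(G_s)\le2s2^{-b}\ell(2sy^*)\longrightarrow0.$$

Call $\omega$ good if $u(\omega)$ contains $R$ consecutive ones and if, for every $v$ with $|v|<M$, some digit at the positions $q(v)-2M,\dots,q(v)-1$ is zero. The probability that $\omega$ is not good is at most

$$(1-2^{-R})^{\lfloor M/R\rfloor}+2^{-M},$$

which also tends to 0. Choose $b=b(s)$ so that this probability and $EG_s\ell(G_s)$ are both at most $2^{-s-1}$. Almost surely, $\omega$ is good for all large $s$ and only finitely many $G_s(\omega)$ are nonzero. Put $B:=\max_{s\ge1}G_s$. Then $EB\ell(B)\le1/2$.

To prove (24), let $\omega$ be good. Then $u(\omega)$ begins with $v1^R$ for some word $v$. Put $n:=2^{q(v)}$ and $v_a:=v1^a$ for $0\le a<R$. Consider the triples $(a,u,j)$ in which $u\in\{0,1\}^M$ begins with $v_a0$ and

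$$q(v_a)-y(u)<j<q(v_a)-y(u)/2.$$

Let $2^j\le k<2^{j+1}$. Since $k<2^{q(v_a)-2M}$ and $\omega$ is good, adding $k$ to $\omega$ changes no digit at a position $\ge q(v_a)$. So $u(\omega+k)$ begins with $v_a$. Its remaining letters are read at positions at most $q(v_a)-g(v_a)<j$.

As $k$ varies, the lowest $j$ digits of $\omega+k$ run through all patterns once. Hence the proportion of these $k$ with $u(\omega+k)=u$ and $G_s(\omega+k)=2sy(u)$ is

$$2^{-(M-|v_a|)}\,2^{-b}/y(u).$$

Their reciprocals sum to at least half of this proportion. For each $u$ there are at least $y(u)/4$ values of $j$, and for each $a$ there are $2^{M-|v_a|-1}$ words $u$. Different triples give disjoint sets of $k$. The reciprocals of all these $k$ thus sum to at least $R2^{-b}/16=s/16$.

All these $k$ lie in $I_s$. Indeed, $g(v_0),\dots,g(v_{a-1})$ are distinct powers of 4 smaller than $y(u)$, so $q(v)-q(v_a)\le y(u)/3$. Therefore

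$$1+\log(n/k)\le1+\tfrac43y(u)\log2\le2y(u)\le B_k/s.$$

This proves (24).

Now fix an $\omega$ for which (24) holds for all large $s$. Then $n_s\to\infty$ and $\sum_{k\in I_s}\alpha_k\to\infty$. So, with $Q$-probability tending to 1, some $k\in I_s$ is selected.

Let $n=n_s$ and $N_k:=\varepsilon_k+\dots+\varepsilon_n$. There is a constant $c$, depending only on the gains, with $\sum_{j=k}^n\alpha_j\le c(1+\log(n/k))$. The variables $\exp(N_k-2\sum_{j=k}^n\alpha_j)$, $k=n,\dots,1$, form a nonnegative supermartingale with mean at most 1. Hence, with $Q$-probability at least $1-e^{-s/2}$,

$$N_k\le s/2+2c(1+\log(n/k))\quad\text{for all }k\le n.$$

At every state that can be visited, both maps in (8) satisfy $\Psi_k(x)\ge\max\{x/e,\ e^{B_k-1}\}$. If $k\in I_s$ is selected and $s\ge2c$, it follows on the last event that

$$\log X_n\ge B_k-N_k\ge s/2-2c.$$

By (17), $R_{n_s+1}(t)\to0$ for every $t$. □

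## 6. Choice of the gain sequence

Theorem 2 admits gains almost as large as $1/\log n$ for independent observations, but only gains of order $O(1/n)$ for ergodic ones. For nonincreasing gains both restrictions are necessary.

**Theorem 4.** *Let $(\alpha_n)$ be nonincreasing with $\sum\alpha_n=\infty$, and let $\mu_1$ be arbitrary.*

a) *Let $(\Psi_n)$ be independent with continuous paths. Assume* (5) *and that $\mu$ is not a point mass. Then the probability that $\mu_n\to\mu$ weakly is one if $\alpha_n\log n\to0$, and zero otherwise.*

b) *If $\sup n\alpha_n=\infty$, there is a stationary ergodic sequence of constant maps of $\mathbb R$, with values in $\{0,1\}$, for which this probability is zero.*

*Proof.* a) Sufficiency follows from Theorem 2a. For necessity, note first that $\mu\circ\Psi^{-1}=\mu$ cannot hold a.s. Otherwise $\int f(S_m(x))\mu(dx)=\mu f$ a.s. for all $m$ and each bounded continuous $f$. By (5) this gives $f(S)=\mu f$ a.s., so $\mu$ would be a point mass.

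Hence there is a bounded continuous $f$ with $P[\mu(f\circ\Psi-f)>0]>0$. By continuity of the paths, there are $\delta>0$ and a weakly open neighbourhood $\mathcal U$ of $\mu$ such that the events

$$C_k:=\Big[\inf_{\mu'\in\mathcal U}\mu'(f\circ\Psi_k-f)\ge\delta\Big]$$

have probability $p>0$. They are measurable, since the infimum may be taken over a countable dense set, and they are independent.

Choose $c>0$ with $c\log(1/p)\le1/2$, and put $l_n:=\lfloor c\log n\rfloor$. For large $n$, the probability that $C_k$ does not occur for $l_n$ consecutive $k\in(n/2,n]$ is at most $(1-n^{-1/2})^{\lfloor n/(2l_n)\rfloor}$. This is summable, so a.s. such a run exists for all large $n$.

On the event $[\mu_n\to\mu]$ one eventually has $\mu_k\in\mathcal U$. Since

$$\mu_{k+1}f-\mu_kf=\alpha_k\,\mu_k(f\circ\Psi_k-f),$$

the convergent sequence $(\mu_kf)$ increases by at least $\delta l_n\alpha_n$ along the run. If the event has positive probability, it follows that $\alpha_n\log n\to0$.

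b) The construction is of the kind known for moving averages (compare Akcoglu and del Junco (1975)). By monotonicity there are integers $j_s>s$ with $2^{j_s}\alpha_{2^{j_s}}\ge4^s$. With $\omega$ as in Section 5, put

$$C:=\bigcup_{s\ge2}\{\omega;\ \omega\bmod2^{j_s-1}<2^{j_s-1-s}\},\qquad\Psi_k:\equiv1_C(\omega+k).$$

Then $\mu(\{1\})=P(C)\le1/2$. For every $\omega$ and $s\ge2$, the set $\{1,\dots,2^{j_s}\}$ contains $2^{j_s-1-s}$ consecutive $k$ with $\Psi_k\equiv1$. The gains along this run sum to at least $2^{s-1}$. At its end the estimate gives mass at least $1-\exp(-2^{s-1})$ to the point 1. Thus $\limsup\mu_n(\{1\})=1$, which excludes weak convergence to $\mu$. □
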